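# Generic Existence of Essential Efficient Solutions on Nonmetrizable Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Xiang and Yin proved that most continuous vector optimization problems on a compact metric space, in the sense of Baire category, have an essential efficient solution. For problems with at least two objectives, we characterize by a topological game the compact Hausdorff spaces on which this is true. On these spaces, most problems attain every efficient value at an essential solution. The class includes all weak\*-compact subsets of duals of Banach spaces not containing $\ell_1$, their continuous Hausdorff images, and all separable Rosenthal compacta. These results fail for one objective, and the last fails without separability. We also obtain a characterization of the separable Banach spaces not containing $\ell_1$.

**Keywords** Vector optimization · Essential solutions · Efficient solutions · Banach–Mazur game · Rosenthal compacta

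## 1 Introduction

A solution of an optimization problem is called essential if all problems with nearby data have nearby solutions. A given problem need not have such a solution, so it is natural to ask whether most problems do.

For vector optimization, Yu [1] obtained generic stability of the weakly efficient solutions. Efficient solutions are harder to handle, since their solution mapping need not be upper semicontinuous; see Xiang and Zhou [2, 3]. Xiang and Yin [4, Theorem 2.2] proved that, on a compact metric space and for a fixed positive weight, most continuous problems have an essential efficient solution among their additive weight solutions. Their proof applies Fort's theorem [5] to a weighted sum of the objectives. Other generic results concern the number of minimal values [6], well-posedness in Banach spaces [7], and uniqueness of the value selected by a weight [8].

The metric assumption excludes many feasible sets whose compactness comes from pointwise or weak\* convergence, such as the set of all monotone functions from $[0,1]$ to itself. For one objective, it is known exactly how far the assumption can be relaxed. By a theorem of Čoban, Kenderov and Revalski [9], most continuous real functions on a compact Hausdorff space have a unique minimizer if and only if the space has a dense completely metrizable subspace. The same condition underlies the recent variational principles in [10]. We show that the theorem of Xiang and Yin holds well beyond this limit as soon as there are two objectives.

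First, for $m\ge2$ objectives, we determine the compact Hausdorff spaces on which most problems have an essential efficient solution (Theorem 2.1). The criterion is a game with open sets and does not depend on $m$. Whenever it holds, most problems have an essential solution over every efficient value, and hence for all weights at once. Next, we verify the criterion for quasi weakly Radon–Nikodým compacta (Theorem 3.1) and for separable Rosenthal compacta (Theorem 3.2). This leads to a characterization of the separable Banach spaces not containing $\ell_1$ (Theorem 3.3). Finally, two examples show that Theorems 3.1 and 3.2 fail for $m=1$, that their conclusion cannot be raised to lower semicontinuity, and that Theorem 3.2 needs separability.

The idea of transferring a Banach–Mazur game between the feasible set and the space of objectives comes from the scalar theory [11, 12]. Here the players move finitely many open sets at a time, and the winning rule is different.

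## 2 Generic Stability on Compact Hausdorff Spaces

Let $X$ be a nonempty compact Hausdorff space. We give $R^m$ the maximum norm and put $\mathbf 1=(1,\dots,1)$. We write $y\le z$ if $y_i\le z_i$ for all $i$, and $y\ll z$ if all these inequalities are strict. Let $C_m(X)$ be the Banach space of continuous maps $X\to R^m$ with the uniform norm. A property holds for *most* $f$ if it holds on a residual subset of $C_m(X)$. Open balls are denoted by $B(\cdot,r)$. We consider the problem

$$\text{(VP)}\quad \min f(x),\quad \text{s.t.}\quad x\in X.$$

**Definition 2.1** A point $x$ is *efficient* if $f(z)\le f(x)$ implies $f(z)=f(x)$. It is *weakly efficient* if no $z$ satisfies $f(z)\ll f(x)$. The corresponding sets are $S(f)\subset W(f)$, and $\mathrm{Min}(f)=f(S(f))$. An *efficient fibre* is a set $f^{-1}(y)$ with $y\in\mathrm{Min}(f)$. For $w\in R^m_+$, the set of minimizers of $\sum_i w_if_i$ is denoted by $\mathrm T(f,w)$.

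**Definition 2.2** A point $x\in S(f)$ is *essential* if each neighborhood of $x$ meets $S(g)$ for all $g$ sufficiently close to $f$. The set of these points is $E(f)$.

Thus $S$ is almost lower semicontinuous at $f$, in the sense of [4], when $E(f)\ne\emptyset$. It is lower semicontinuous at $f$ when $E(f)=S(f)$.

**Remark 2.1**

(i) For each $x$, there is $x'\in S(f)$ with $f(x')\le f(x)$: minimize $\sum_i f_i$ over $\{f\le f(x)\}$.

(ii) The mapping $W$ has a closed graph. Hence it is compact-valued and upper semicontinuous (u.s.c.).

A family of nonempty open sets is a *π-base* if every nonempty open set contains one of them. It is a *local π-base* at $x$ if every neighborhood of $x$ contains one of them.

**Definition 2.3** A *pattern* is a finite nonempty family of pairwise disjoint nonempty open subsets of $X$. For patterns, $\mathcal V\prec\mathcal U$ means that the closure of each member of $\mathcal V$ lies in a member of $\mathcal U$, and each member of $\mathcal U$ contains a member of $\mathcal V$. A *chain* is a sequence $\mathcal U_1\succ\mathcal U_2\succ\cdots$. The members of its patterns are its *cells*. A point is a *focus* of the chain if each of its neighborhoods contains a cell.

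**Remark 2.2**

(i) The relation $\prec$ is transitive, and each cell contains a member of every later pattern. So passing to a subsequence does not change the foci. The foci form a closed set. They lie in $\overline{\bigcup\mathcal U_{n+1}}\subset\bigcup\mathcal U_n$ for every $n$.

(ii) Let $A_1,\dots,A_r$ be nonempty open subsets of $\bigcup\mathcal U$. Then some $\mathcal V\prec\mathcal U$ has a member inside each $A_i$. Indeed, take a finite subset of $\bigcup\mathcal U$ meeting every $A_i$ and every member of $\mathcal U$, and surround its points by small disjoint neighborhoods. By shrinking these, we may take the members of $\mathcal V$ from any prescribed π-base.

**Definition 2.4** Players $\beta$ and $\alpha$ alternately choose patterns

$$\mathcal U_1\succ\mathcal V_1\succ\mathcal U_2\succ\mathcal V_2\succ\cdots,$$

where $\beta$ chooses the $\mathcal U_n$. Player $\alpha$ wins if this chain has a focus. We call $X$ *focusing* if $\alpha$ has a winning strategy. Strategies may depend on all previous moves.

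For metric spaces, part (ii) of the next lemma is [4, Theorem 3.2], and the perturbation in its proof is taken from there.

**Lemma 2.1**

(i) *For each open $U\subset X$, the set of $f$ having an efficient fibre inside $U$ is open.*

(ii) *A point $x\in S(f)$ is essential if and only if each of its neighborhoods contains an efficient fibre of $f$.*

*Proof* (i) Let $x_0\in S(f)$ have its fibre inside $U$. The function $\max_i(f_i(z)-f_i(x_0))$ is positive on the compact set $X\setminus U$. So, for all $g$ near $f$, the set $\{g\le g(x_0)\}$ lies in $U$. By Remark 2.1(i), it contains an efficient fibre of $g$.

(ii) Sufficiency follows from (i). Suppose that an open set $U\ni x$ contains no efficient fibre. Choose a continuous $\varphi:X\to[0,1]$ which vanishes on a neighborhood $V$ of $x$ and equals $1$ outside $U$. For each $v\in V$, Remark 2.1(i) gives $z\notin U$ with $f(z)\le f(v)$. If $t>0$ and $g=f-t\varphi\mathbf 1$, then $g(z)\ll g(v)$. Hence $S(g)\cap V=\emptyset$, and $x$ is not essential. □

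Call $g\in C_m(X)$ *simple* if there is a finite set $P\subset R^m$ of pairwise incomparable vectors such that:

- $g^{-1}(p)$ has nonempty interior for each $p\in P$;
- for each $x$, either $g(x)\in P$ or $p\ll g(x)$ for some $p\in P$.

In this case, $\mathrm{Min}(g)=P$ and $S(g)=W(g)$. For the connection between the equality $S(f)=W(f)$ and upper semicontinuity in the metric setting, see [3].

**Lemma 2.2** *The simple functions are dense in $C_m(X)$. The set $Q_0=\{f:S(f)=W(f)\}$ is a dense $G_\delta$, and $S$ is u.s.c. at each of its points.*

*Proof* Fix $f$ and $\varepsilon>0$. Cover $f(X)$ by finitely many balls $B(y_j,\varepsilon)$ with distinct centers in $f(X)$. Choose $p_j\in B(y_j-2\varepsilon\mathbf 1,\varepsilon)$ so that no two of them agree in any coordinate. For $y\in B(y_j,\varepsilon)$, we have $p_j\ll y$ and $\|p_j-y\|<4\varepsilon$.

Take continuous $\lambda_j:R^m\to[0,1]$ with disjoint supports, such that $\lambda_j$ is supported in $B(y_j,\varepsilon)$ and equals $1$ near $y_j$. Put

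$$g=f+\sum_j(\lambda_j\circ f)(p_j-f).$$

Then $\|g-f\|\le4\varepsilon$, and each $g^{-1}(p_j)$ has nonempty interior. For each $x$, there is $j$ with $g(x)=p_j$ or $p_j\ll g(x)$. Also, $p_i\le p_j$ with $i\ne j$ implies $p_i\ll p_j$. Thus $g$ is simple, with $P$ the set of minimal vectors among the $p_j$.

Let $D_k$ consist of those $f$ for which no $(x,z)\in W(f)\times X$ satisfies

$$f(z)\le f(x),\qquad \|f(z)-f(x)\|\ge1/k.$$

The complement of $D_k$ is the projection of a closed set along the compact space $X^2$, so $D_k$ is open. It contains all simple functions, and $Q_0=\bigcap_kD_k$. The last assertion follows from $S\subset W$ and Remark 2.1(ii). □

For a pattern $\mathcal U$, let $O(\mathcal U)$ be the set of $f$ such that $W(f)\subset\bigcup\mathcal U$ and each member of $\mathcal U$ contains an efficient fibre of $f$. This set is open by Lemma 2.1 and Remark 2.1. Moreover, $\mathcal V\prec\mathcal U$ implies $O(\mathcal V)\subset O(\mathcal U)$.

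**Definition 2.5** A chain $(\mathcal U_n)$ *represents* $f$ if

$$f\in\bigcap_nO(\mathcal U_n),\qquad \max_{U\in\mathcal U_n}\operatorname{diam}f(U)\to0.$$

By monotonicity, it suffices to check each condition along a subsequence.

**Lemma 2.3** *If $(\mathcal U_n)$ represents $f\in Q_0$, then $S(f)=\bigcap_n\bigcup\mathcal U_n$, and $E(f)$ is the set of foci of the chain.*

*Proof* By definition, $S(f)$ lies in the intersection. If $x$ belongs to the intersection, then $f(x)$ is a limit of efficient values, since every cell meets $S(f)$. As $\mathrm{Min}(f)=f(W(f))$ is compact, $x\in S(f)$.

Every focus is therefore efficient, and it is essential by Lemma 2.1. Conversely, let $N$ be an open neighborhood of a point of $E(f)$. It contains an efficient fibre $f^{-1}(y)$. By compactness, it contains $f^{-1}(B(y,\delta))$ for some $\delta>0$. For large $n$, a member of $\mathcal U_n$ meeting $f^{-1}(y)$ then lies in $N$. □

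A pattern is *adapted* to a simple function $g$ if each of its members lies in an efficient fibre of $g$, and each efficient fibre contains one of its members.

**Lemma 2.4** *Let $g$ be simple.*

(i) *If $g\in O(\mathcal U_0)$, then some $\mathcal U\prec\mathcal U_0$ is adapted to $g$.*

(ii) *If $m\ge2$, $\mathcal U$ is adapted to $g$, and $\mathcal V\prec\mathcal U$, then $g\in\overline{O(\mathcal V)}$.*

*Proof* (i) In each efficient fibre, choose a nonempty open set whose closure lies in a member of $\mathcal U_0$. Every member of $\mathcal U_0$ contains an efficient fibre, and hence one of the chosen sets.

(ii) On each $V\in\mathcal V$, the function $g$ has a constant value $p_V$, and these values exhaust $\mathrm{Min}(g)$. Since $m\ge2$, there are pairwise incomparable vectors $q_V\gg0$. Choose continuous $\varphi_V:X\to[0,1]$ vanishing outside $V$ and attaining $1$. Put

$$g_t=g-t\sum_{V\in\mathcal V}\varphi_Vq_V,\qquad r_V=p_V-tq_V.$$

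For small $t>0$, the vectors $r_V$ are pairwise incomparable. When $p_V\ne p_{V'}$, this holds because incomparability is an open condition. When $p_V=p_{V'}$, it holds by the choice of the $q_V$.

On $V$, we have $g_t\ge r_V$, with equality at some point. Each $x\notin\bigcup\mathcal V$ satisfies $r_V\ll g_t(x)$ for some $V$. Hence $W(g_t)\subset\bigcup\mathcal V$. Also, $g_t(z)\le r_V$ forces $z\in V$ and $g_t(z)=r_V$. Thus $g_t\in O(\mathcal V)$, and we let $t\to0$. □

We use the Banach–Mazur theorem in the following form [13, Theorem 8.33]. Let two players alternately choose nonempty open sets $G_1\supset H_1\supset G_2\supset\cdots$ in a topological space. A set $A$ is residual if and only if the second player has a strategy ensuring $\bigcap_nH_n\subset A$.

**Lemma 2.5** *Let $m\ge2$.*

(i) *For every strategy of $\alpha$, most $f\in C_m(X)$ are represented by a play following that strategy.*

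(ii) *For every residual $Q\subset C_m(X)$, player $\alpha$ has a strategy such that each play following it represents some $f\in Q$.*

*Proof* Put $\mathcal V_0=\{X\}$, so that $O(\mathcal V_0)=C_m(X)$.

(i) We describe a strategy for the second player of the Banach–Mazur game in $C_m(X)$. Given $G_n\subset O(\mathcal V_{n-1})$, choose a simple $g_n\in G_n$ and a pattern $\mathcal U_n\prec\mathcal V_{n-1}$ adapted to it. Let $\mathcal V_n$ be the answer prescribed by the strategy of $\alpha$, and play

$$H_n=G_n\cap B(g_n,1/n)\cap O(\mathcal V_n).$$

This set is nonempty by Lemma 2.4(ii). If $f\in\bigcap_nH_n$, then $\operatorname{diam}f(U)\le2/n$ for $U\in\mathcal U_n$, because $g_n$ is constant on $U$. So the play represents $f$.

(ii) Let $Q\supset\bigcap_nD_n$, with each $D_n$ open and dense. Start with $g_0=0$ and $B_0=C_m(X)$. Suppose that $B_{n-1}$ is an open neighborhood of a simple function $g_{n-1}$ to which $\mathcal V_{n-1}$ is adapted. When $\beta$ plays $\mathcal U_n$, Lemma 2.4(ii) gives $B_{n-1}\cap O(\mathcal U_n)\ne\emptyset$. Choose a ball $B_n$ of radius at most $1/n$, with simple center $g_n$, such that

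$$\overline{B_n}\subset B_{n-1}\cap O(\mathcal U_n)\cap D_n.$$

Player $\alpha$ answers with a pattern $\mathcal V_n\prec\mathcal U_n$ adapted to $g_n$. By completeness, the balls have a common point $f$, which belongs to $Q$. As in (i), the play represents $f$. □

**Theorem 2.1** *Let $X$ be a nonempty compact Hausdorff space and let $m\ge2$. The following statements are equivalent.*

(a) *Most $f\in C_m(X)$ have an essential efficient solution.*

(b) *There is a dense $G_\delta$ set $Q\subset C_m(X)$ such that, for each $f\in Q$, we have $S(f)=W(f)$, the mapping $S$ is u.s.c. at $f$, and*

$$f(E(f))=\mathrm{Min}(f),\qquad E(f)\cap\mathrm T(f,w)\ne\emptyset\quad\text{for all }w\in R^m_+.$$

(c) *$X$ is focusing.*

*In particular, if* (a) *holds for one $m\ge2$, then* (b) *holds for every $m\ge2$.*

*Proof* Clearly (b) implies (a). If (a) holds, apply Lemma 2.5(ii) to $\{f\in Q_0:E(f)\ne\emptyset\}$. The resulting strategy is winning by Lemma 2.3, so (c) holds.

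Assume (c), and let $\sigma$ be a winning strategy. We construct a strategy $\tau$ under which every member of every pattern $\mathcal U_k$ played by $\beta$ contains a focus. Write $\mathcal P|U$ for the family of members of $\mathcal P$ contained in $U$. To each pair $(k,U)$ with $U\in\mathcal U_k$, attach an auxiliary play, beginning in round $k$.

In round $n$, player $\alpha$ starts with $\mathcal P=\mathcal U_n$ and treats the finitely many pairs with $k\le n$ in turn. For the pair $(k,U)$, she enters $\mathcal P|U$ as the next move of $\beta$ in its auxiliary play, and obtains the answer $\mathcal A$ of $\sigma$. She then replaces $\mathcal P$ by a pattern $\mathcal P'\prec\mathcal P$ with $\mathcal P'|U=\mathcal A$, shrinking the members outside $U$ arbitrarily. After the last pair, she plays the current pattern.

All patterns arising in this way form one chain, of which the main play is a subsequence. From $\mathcal U_k$ onward, each cell is contained in $U$ or disjoint from it. So the restrictions to $U$ form a chain, and the auxiliary play of $(k,U)$ is a subsequence of that chain. The auxiliary play is therefore legal. Since it follows $\sigma$, it has a focus. By Remark 2.2(i), this point lies in $U$ and is a focus of the main play.

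By Lemma 2.5(i), there is a dense $G_\delta$ set $Q\subset Q_0$ whose elements are represented by plays following $\tau$. Let $f\in Q$ and $x\in S(f)$. By Lemma 2.3, the set $E(f)$ is compact and meets the member of $\mathcal U_n$ containing $x$, for every $n$. Hence

$$f(x)\in\overline{f(E(f))}=f(E(f)).$$

Finally, each $\mathrm T(f,w)$ contains an efficient fibre by Remark 2.1(i), so it meets $E(f)$. Together with Lemma 2.2, this proves (b). □

**Remark 2.3**

(i) On a compact metric space, $\alpha$ wins by playing sets of diameter less than $1/n$ in round $n$: every point of the nonempty set $\bigcap_n\bigcup\mathcal V_n$ is then a focus. Thus Theorem 2.1 contains [4, Theorem 2.2].

(ii) For any $m$, an essential solution of $f$ has a countable local π-base. Indeed, by Lemma 2.1 and compactness, the nonempty preimages under $f$ of rational balls form one.

(iii) If $\Gamma$ is uncountable, no point of $[0,1]^\Gamma$ has a countable local π-base. For, given countably many nonempty open sets, there is a coordinate in which all of them project onto $[0,1]$. So no problem on this cube has an essential solution.

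## 3 Further Results on Nonmetrizable Feasible Sets

We now show that two classes of compact spaces from functional analysis are focusing. Both proofs begin with the following observation. A tuple $h=(h_1,\dots,h_k)$ of real functions is regarded as a map into $R^k$.

**Lemma 3.1** *Let $\Phi\subset C_1(X)$ separate the points of $X$. If a chain has no focus, then there are $k\ge1$ and $h\in\Phi^k$ such that $\operatorname{diam}h(U)>1/k$ for every cell $U$.*

*Proof* The family $\Phi$ generates the topology. So, for each $x$, there are a finite set $\Phi_x\subset\Phi$ and $\varepsilon_x>0$ such that

$$N_x=\{z:|\phi(z)-\phi(x)|<2\varepsilon_x\text{ for all }\phi\in\Phi_x\}$$

contains no cell. Cover $X$ by finitely many of the corresponding neighborhoods with $\varepsilon_x$ in place of $2\varepsilon_x$. List all the functions involved as $h\in\Phi^k$, repeating entries so that $1/k$ is smaller than each $\varepsilon_x$ involved. A cell with $\operatorname{diam}h(U)\le1/k$ would lie in one of the $N_x$. □

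**Definition 3.1** Let $a<b$. A sequence $(h_n)$ of real functions is *$(a,b)$-independent* if

$$\bigcap_{n\in I}\{h_n<a\}\cap\bigcap_{n\in J}\{h_n>b\}\ne\emptyset$$

for all disjoint finite sets $I,J$. Call a family *$\varepsilon$-tame* if it contains no $(a,b)$-independent sequence with $b-a>\varepsilon$. Following Martínez-Cervantes [14], $X$ is *quasi weakly Radon–Nikodým* if some point-separating family of continuous functions $X\to[0,1]$ is, for every $\varepsilon>0$, a countable union of $\varepsilon$-tame families.

Independent sequences come from Rosenthal's $\ell_1$ theorem [15]. The next lemma is a version of Bourgain's argument on small combinations of open sets in duals of spaces not containing $\ell_1$; see [16].

**Lemma 3.2** *Let $\Psi$ be an $\varepsilon$-tame family of continuous functions $X\to[0,1]$, let $k\ge1$, and let $U$ be nonempty and open. There is a finite family $\mathcal A$ of nonempty open subsets of $U$ such that each $h\in\Psi^k$ satisfies $\operatorname{diam}h(A)\le4\varepsilon$ for some $A\in\mathcal A$.*

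*Proof* Say that a function *splits* a set at $(a,b)$ if it takes on that set a value below $a$ and a value above $b$. Let $b-a>\varepsilon$. Every nonempty open set $V$ has finitely many nonempty open subsets such that no function in $\Psi$ splits all of them at $(a,b)$. Otherwise, start with $\{V\}$, choose $\psi\in\Psi$ splitting all current sets, and replace each current set $A$ by $A\cap\{\psi<a\}$ and $A\cap\{\psi>b\}$. Repeating this would produce an $(a,b)$-independent sequence.

Now list the pairs of integers $(i,j)$ with $1\le i\le k$ and $0\le j\le1/(2\varepsilon)$. Start with $\{U\}$. For each pair in turn, replace every current set by the finite family just obtained for

$$(a,b)=(2j\varepsilon,\,2(j+1)\varepsilon).$$

Let $\mathcal A$ be the final family.

Given $h\in\Psi^k$, descend through this construction, choosing at stage $(i,j)$ a set which $h_i$ does not split at the corresponding $(a,b)$. We reach $A\in\mathcal A$ which no $h_i$ splits at any of these pairs. Two numbers in $[0,1]$ at distance greater than $4\varepsilon$ have one of the pairs strictly between them. Hence $\operatorname{diam}h(A)\le4\varepsilon$. □

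**Theorem 3.1** *Every nonempty quasi weakly Radon–Nikodým compact space is focusing. Hence it satisfies Theorem* 2.1(b) *for every $m\ge2$.*

*Proof* Let $\Phi$ be the family in Definition 3.1. Subsequences of independent sequences are independent, so finite unions of $\varepsilon$-tame families are $\varepsilon$-tame. Thus, for each $k$, we can write $\Phi$ as an increasing union of $1/(4k)$-tame families $\Phi_{k,l}$, $l\ge1$.

Assign a separate round to each pair $(k,l)$. In that round, $\alpha$ applies Lemma 3.2 to $\Phi_{k,l}$, to $k$, and to one member of the pattern played by $\beta$. By Remark 2.2(ii), she can answer with a pattern having a member inside each $A\in\mathcal A$.

Every $h\in\Phi^k$ belongs to $(\Phi_{k,l})^k$ for some $l$. So some cell $U$ satisfies $\operatorname{diam}h(U)\le1/k$. By Lemma 3.1, the play has a focus. □

**Corollary 3.1** *For $m\ge2$, Theorem* 2.1(b) *holds on each of the following nonempty spaces:*

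(i) *a continuous Hausdorff image of a weak\*-compact subset of $Y^*$, where the Banach space $Y$ contains no isomorphic copy of $\ell_1$;*

(ii) *a compact linearly ordered space;*

(iii) *a pointwise closed set of nondecreasing functions $[0,1]\to[0,1]$, with the pointwise topology.*

*Proof* The weak\*-compact sets in (i) are the weakly Radon–Nikodým compacta of Glasner and Megrelishvili [17]. They and their continuous images satisfy Definition 3.1 by [14, Theorems 2.2 and 2.6]. In (ii), take for $\Phi$ the continuous nondecreasing functions into $[0,1]$. In (iii), take the evaluations. In both cases, $\Phi$ separates points, and no two of its members can be the first two terms of an independent sequence. □

A *Rosenthal compactum* is a space homeomorphic to a pointwise compact set of real functions of the first Baire class on a Polish space. We use two known facts.

- Rosenthal compacta are Fréchet spaces: every point in the closure of a set is the limit of a sequence from that set [18]. In particular, they are sequentially compact and countably tight.
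- In a countably tight compact Hausdorff space, every point has a countable local π-base. This is a theorem of Šapirovskiĭ; see [19].

Consequently, a separable Rosenthal compactum has a countable π-base. It need not be quasi weakly Radon–Nikodým, by [20, Theorem 5.5] and [14, Theorem 2.8], so a different argument is required.

**Theorem 3.2** *Every nonempty separable Rosenthal compactum is focusing. Hence it satisfies Theorem* 2.1(b) *for every $m\ge2$.*

*Proof* Let $X$ consist of functions on a Polish space $M$. Fix a countable dense set $D\subset X$ and a countable π-base $\mathcal B$. After passing to a finer Polish topology on $M$, we may assume that all $d\in D$ are continuous [13, Sect. 13]. This does not change the topology of $X$. For $t\in M^k$, write $x(t)=(x(t_1),\dots,x(t_k))$.

Let $\Pi$ be the countable discrete set of patterns with members in $\mathcal B$. The chains of such patterns form a closed subspace $\Omega$ of $\Pi^{\mathbb N}$. A *cylinder* is the set of chains in $\Omega$ extending a given finite chain. Cylinders are nonempty by Remark 2.2(ii), and they form a base. Put

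$$Z_k=\big\{(\omega,t)\in\Omega\times M^k:\ \operatorname{diam}\{x(t):x\in U\}>1/k\ \text{ for every cell }U\text{ of }\omega\big\}.$$

Each diameter can be computed over $D\cap U$. So the condition imposed by the $n$th pattern of $\omega$ is open, and $Z_k$ is a $G_\delta$ set. Let $\pi$ denote the projection to $\Omega$. By Lemma 3.1, every chain in $\Omega$ without a focus belongs to some $\pi(Z_k)$.

(I) We prove that $\pi(Z_k)$ is meager. Suppose not. Following a standard reduction, fix a countable base of $Z_k$ and remove all its members with meager projection. The removed part has meager projection. What remains is a nonempty Polish space $Z$ in which every nonempty open set has nonmeager projection. Fix a complete metric on $Z$, and put $\eta=1/(12k)$.

Let $V\subset X$ and $G\subset Z$ be nonempty and open. Call $V$ *free for* $G$ if, for all nonempty open $A,B\subset V$, there is $(\omega,t)\in G$ such that $\omega$ has a cell inside $A$ and a cell inside $B$. This property passes to nonempty open subsets of $V$. By Remark 2.2(ii), if $\pi(G)$ is dense in the cylinder of $(\mathcal U_1,\dots,\mathcal U_n)$, then every member of $\mathcal U_n$ is free for $G$.

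*Claim.* Let $A,B$ be nonempty open sets with $A\cup B$ free for $G$, and let $c\in R^k$ and $r>0$. There are $c'\in R^k$ and nonempty open sets $A'\subset A$, $B'\subset B$, $G'\subset Z$ such that

$$\|c'-c\|>6\eta,\qquad \overline{G'}\subset G,\qquad\operatorname{diam}G'<r,$$

the set $B'$ is free for $G'$, and every $(\omega,t)\in G'$ satisfies

$$\|d(t)-c'\|\le\eta\quad\text{for all }d\in D\cap A'.\tag{1}$$

To prove the claim, let $G^*$ consist of those $(\omega,t)\in G$ for which $\omega$ has a cell inside $A$ and a cell inside $B$. This set is nonempty and open. For each of its points, $\{x(t):x\in A\}$ has diameter greater than $12\eta$. Hence $\|x(t)-c\|>6\eta$ for some $x\in A$. Since $x\mapsto x(t)$ is continuous, (1) holds for some $A'\in\mathcal B$ inside $A$ and some rational vector $c'$ with $\|c'-c\|>6\eta$.

There are countably many pairs $(A',c')$, and for each of them (1) is a closed condition on $t$. By Baire's theorem, one pair works throughout a nonempty open set $G'\subset G^*$. Shrink $G'$ to obtain the closure and diameter conditions.

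The nonmeager set $\pi(G')$ is dense in some cylinder. Choose $\omega\in\pi(G')$ in that cylinder. For large $n$, the set $\pi(G')$ is dense in the cylinder of the first $n$ patterns of $\omega$, and the $n$th pattern has a member $B'\subset B$. This member is free for $G'$. The claim follows.

We now construct nonempty open sets $G_s\subset Z$, indexed by finite binary words, and open sets $V_n\subset X$ free for all $G_s$ with $|s|=n$. Take $G_\emptyset=Z$. A suitable $V_0$ exists because $\pi(Z)$ is dense in some cylinder.

At stage $n$, start with $A=B=V_n$ and go through the words $s$ of length $n$. Apply the claim twice to $G_s$, with $r=1/(n+1)$. The first application, with $c=0$, gives $G_{s0}$ and $c_{s0}$. The second, with $c=c_{s0}$, gives $G_{s1}$ and $c_{s1}$. After each application, replace $A,B$ by $A',B'$. These sets stay inside $V_n$, so the next application is legitimate. At the end of the stage, choose $d_{n+1}\in D\cap A$ and put $V_{n+1}=B$. We obtain

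$$\|c_{s0}-c_{s1}\|>6\eta\quad\text{for all }s,\tag{2}$$

$$\|d_n(t)-c_s\|\le\eta\quad\text{whenever }|s|=n\ge1\text{ and }(\omega,t)\in G_s.\tag{3}$$

Let $1\le n_1<n_2<\cdots$ be arbitrary. By (2), we can choose $z\in\{0,1\}^{\mathbb N}$, digit by digit, so that

$$\|c_{z|n_{j+1}}-c_{z|n_j}\|>3\eta\quad\text{for all }j.$$

By completeness, there is $(\omega,t)\in\bigcap_nG_{z|n}$. Then (3) gives $\|d_{n_{j+1}}(t)-d_{n_j}(t)\|>\eta$ for all $j$. So $(d_n)$ has no convergent subsequence, contrary to the sequential compactness of $X$.

(II) By (I), there are dense open sets $\Omega_n\subset\Omega$ whose intersection consists of chains with a focus. Player $\alpha$ keeps a finite chain in $\Pi$ ending with her latest move. When $\beta$ plays $\mathcal U_n$, she appends a pattern $\mathcal P\in\Pi$ with $\mathcal P\prec\mathcal U_n$. She prolongs the resulting finite chain until its cylinder lies in $\Omega_n$, and plays its last pattern. Her moves form a subsequence of a chain in $\bigcap_n\Omega_n$. By Remark 2.2(i), she wins. □

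In the next theorem, subsets of $Y^{**}$ carry the weak\* topology, and their separability refers to that topology.

**Theorem 3.3** *Let $Y$ be a separable real Banach space and let $m\ge2$. The following statements are equivalent.*

(a) *$Y$ contains no isomorphic copy of $\ell_1$.*

(b) *On every nonempty separable compact set $X\subset Y^{**}$, most $f\in C_m(X)$ attain each efficient value at an essential solution.*

(c) *On every such $X$, at least one $f\in C_m(X)$ has an essential efficient solution.*

*Proof* Assume (a). By the Odell–Rosenthal theorem [21], every element of $Y^{**}$ is the weak\* limit of a sequence from $Y$. Restriction to the unit ball of $Y^*$, which is weak\*-compact and metrizable, therefore represents $X$ as a Rosenthal compactum. Theorem 3.2 gives (b), and (b) implies (c).

Suppose that (a) fails. The second adjoint of an embedding $\ell_1\to Y$ is injective and weak\*-continuous. The space $\ell_1^{**}=\ell_\infty^*$ contains a copy of the Čech–Stone compactification $\beta\mathbb N$, so $Y^{**}$ does too.

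The cube $K=[0,1]^{R}$ is separable, so there is a continuous surjection $q:\beta\mathbb N\to K$. By Zorn's lemma, there is a minimal closed set $X\subset\beta\mathbb N$ with $q(X)=K$. By minimality, a countable subset of $X$ with dense image is dense in $X$. Thus $X$ is separable.

Minimality also shows that, for every nonempty open $U\subset X$, the set $K\setminus q(X\setminus U)$ is a nonempty open subset of $q(U)$. A countable local π-base at $x\in X$ would therefore give one at $q(x)$. By Remark 2.3(ii) and (iii), no problem on $X$ has an essential solution. So (c) fails. □

The first example below shows that Theorems 3.1 and 3.2 need two objectives, and that they cannot assert $E(f)=S(f)$.

**Example 3.1** Let

$$X=\big((0,1]\times\{0\}\big)\cup\big([0,1)\times\{1\}\big)$$

be the double arrow space, with its lexicographic order topology. It is separable, and it is homeomorphic to a pointwise compact set of threshold functions under $(a,0)\mapsto1_{[a,1]}$ and $(a,1)\mapsto1_{(a,1]}$. So both theorems apply.

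Let $\rho:X\to R/\mathbb Z$ be the first coordinate modulo $1$. Each fibre of $\rho$ consists of two points, which we call *twins*. The sets $I\times\{0,1\}$, with $I\subset(0,1)$ a nonempty open interval, form a π-base.

(i) Let $m\ge2$, and let $\alpha$ play sets from this π-base. By Lemmas 2.3 and 2.5(i), for most $f$, the set $S(f)$ is compact and every efficient point has the same value as its twin. The least point of $S(f)$ then has the form $(a,0)$. Its neighborhood $\{x:x<(a,1)\}$ contains no efficient fibre. Consequently, for most $f$,

$$f(E(f))=\mathrm{Min}(f),\qquad E(f)\ne S(f).$$

For these $f$, no efficient fibre and no set $\mathrm T(f,w)$ is a singleton. So the uniqueness criteria in [4, Theorem 3.1 and Corollaries 3.1, 3.2] detect none of the essential solutions.

(ii) Let $m=1$. Let $D_n$ consist of those $f$ such that $f(z)<\min f+1/n$ whenever $\rho(z)=\rho(x)$ for some minimizer $x$. The complement of $D_n$ is the projection of a closed set along $X^2$, so $D_n$ is open.

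To see that it is dense, note that $g=\max\{f,\min f+\varepsilon\}$ attains its minimum throughout some $I\times\{0,1\}$. Take a continuous $\varphi:R/\mathbb Z\to[0,1]$ supported in $I$ and attaining $1$. Then $g-\varepsilon\varphi\circ\rho$ is within $2\varepsilon$ of $f$, and its minimizers form a union of twin pairs.

Every $f\in\bigcap_nD_n$ has at least two minimizers. They belong to its only efficient fibre, so $E(f)=\emptyset$ by Lemma 2.1. Thus most scalar problems on $X$ have no essential solution.

The second example shows that separability cannot be omitted from Theorem 3.2.

**Example 3.2** We construct a Rosenthal compactum on which, for every $m\ge2$, most problems have no essential efficient solution.

Let $\Sigma=\bigsqcup_{n\ge0}R^n$ be the Polish space of finite words with real letters. By a *tree* we mean a nonempty set $\theta\subset\Sigma$ which is closed under initial segments, has no maximal word, and has finite levels $\theta_n=\theta\cap R^n$. Let $\Lambda(\theta)$ be its countable set of letters. Let $\Theta$ be the set of trees $\theta$ in which each letter of $\Lambda(\theta)$ occurs in all sufficiently long words.

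Identifying $\theta$ with $(\theta_n)$ makes $\Theta$ a Borel subset of the product of the hyperspaces of nonempty compact subsets of $R^n$. Indeed, finiteness of a level is an $F_\sigma$ condition. The conditions "$\theta_n$ is the projection of $\theta_{n+1}$" and "each letter occurring in $\theta_n$ occurs in every word of $\theta_l$" are closed. Give $\Theta$ a finer Polish topology [13, Sect. 13]. The sets $\{\theta:s\in\theta\}$ remain closed.

Since $\Theta$ has at most continuum many elements, transfinite recursion gives an injection $\gamma:\Theta\to R$ with $\gamma(\theta)\notin\Lambda(\theta)$. For $z\in R^{\mathbb N}$, define $\xi_z:\Sigma\sqcup\Theta\to\{0,1\}$ by

$$\xi_z(s)=1\iff z\text{ begins with }s,$$

$$\xi_z(\theta)=1\iff z\text{ begins with }s\gamma(\theta)\text{ for some }s\in\theta.$$

In the latter case, $s\gamma(\theta)$ is the shortest initial segment of $z$ outside $\theta$, and $\gamma(\theta)$ is the first letter of $z$ outside $\Lambda(\theta)$. Let $X$ be the pointwise closure of the functions $\xi_z$. On any finite set, each $x\in X$ agrees with some $\xi_z$.

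(i) *$X$ is a Rosenthal compactum.* Fix $x\in X$. The words at which $x=1$ form a finite or infinite path $s_0,s_1,\dots$, with $|s_n|=n$. Put $F_n=\{\theta:s_n\in\theta\}$, and $F_n=\emptyset$ if $s_n$ does not exist. These sets are closed and decreasing, and $F_0=\Theta$.

Suppose that $x(\theta)=1$ and $\theta\in F_n\setminus F_{n+1}$. Choose $\xi_z$ agreeing with $x$ at $\theta$, at $s_n$, at $s_n\gamma(\theta)$, and on $\theta_{n+1}$. Then $z$ begins with $s_n$ but with no word of $\theta_{n+1}$. So it begins with $s_n\gamma(\theta)$. Hence $s_{n+1}=s_n\gamma(\theta)$, which determines $\theta$.

Suppose next that $x(\theta)=x(\theta')=1$ and $\theta,\theta'\in\bigcap_nF_n$. Both $\Lambda(\theta)$ and $\Lambda(\theta')$ equal the set of letters on the path. Choosing $\xi_z$ equal to $1$ at both trees gives $\gamma(\theta)=\gamma(\theta')$. So $\theta=\theta'$.

The sets $R^n$, $F_n\setminus F_{n+1}$ and $\bigcap_nF_n$ thus partition $\Sigma\sqcup\Theta$ into countably many $F_\sigma$ sets, each containing at most one point where $x=1$. Hence $\{x=0\}$ and $\{x=1\}$ are both $F_\sigma$, and $x$ is of the first Baire class.

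(ii) *The clopen sets $U_s=\{x:x(s)=1\}$ form a π-base.* Every nonempty open set contains a set $N=\{x:x=\xi_z\text{ on }F\}$ with $F$ finite. Choose an initial segment $s$ of $z$ which is longer than all words in $F$ and witnesses each equality $\xi_z(\theta)=1$ with $\theta\in F$. Choose a letter $a$ outside $\Lambda(\theta)\cup\{\gamma(\theta)\}$ for all $\theta\in F$. If $z'$ begins with $sa$, then $\xi_{z'}\in N$. These functions are dense in $U_{sa}$, so $U_{sa}\subset N$.

(iii) *Player $\alpha$ can prevent every focus.* In round $n$, she chooses one set $U_s$, with $s$ nonempty, inside each member of $\mathcal U_n$. Without introducing new letters, she prolongs these words to a common length at least $n$, so that each contains all letters occurring in any of them. She plays the corresponding sets.

The inclusion $U_{s'}\subset U_s$ holds exactly when $s'$ extends $s$. So the initial segments of her words form a tree $\theta\in\Theta$. Every cell contains some $U_s$ with $s\in\theta$. On this set, the continuous function $x\mapsto x(\theta)$ takes both values: follow $s$ either by $\gamma(\theta)$ or by a letter outside $\Lambda(\theta)\cup\{\gamma(\theta)\}$. Neither of the two open sets $\{x:x(\theta)=0\}$ and $\{x:x(\theta)=1\}$ therefore contains a cell, and the play has no focus.

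By Lemmas 2.3 and 2.5(i), $E(f)=\emptyset$ for most $f\in C_m(X)$ whenever $m\ge2$.

## 4 Conclusions

We have studied when most problems (VP) on a compact Hausdorff space have an essential efficient solution. For one objective, the known answer is that the space must have a dense completely metrizable subspace.

In Sect. 2, we showed that for $m\ge2$ the exact condition is the existence of a winning strategy in the game of Definition 2.4. Under this condition, most problems have an essential solution over every efficient value, and a single residual set serves all additive weights.

In Sect. 3, we verified the condition for quasi weakly Radon–Nikodým compacta and separable Rosenthal compacta, and deduced a characterization of the separable Banach spaces not containing $\ell_1$. The double arrow space shows the effect of a second objective: most scalar problems on it have no essential solution, while most problems with two or more objectives have one in every efficient fibre.
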